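# Compressing Locally Sampled Noise in Multi-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ parties add locally sampled noise to a $b$-dimensional query, each usually secret-shares $b$ noise values. We ask whether each can share only $b/d$ values, which a public real-linear map then expands, against an adversary who knows the values of $t$ parties. For Gaussian noise this is cheap. With fresh public randomness, $d<n-t$ and $b$ large, the variance overhead rises from $n/(n-t)$ only to about $(n-d)/(n-t-d)$.

Our main results concern pure $\varepsilon$-differential privacy with $L_1$-sensitivity one. For a constant fraction of honest parties, $2\le d\le n^c$ with $c<1/2$, and suitable large $n$ and $b$, we build a real-valued scheme from a locally decodable code. Its mean squared error is $O(\varepsilon^{-2}\log d)$ per coordinate. A growing loss is unavoidable. If $\varepsilon\le1$, $t=\Omega(n)$ and $d=n^{\Omega(1)}$, every scheme in the model has error $\Omega(\varepsilon^{-2}\sqrt{\log d})$. Among schemes that, like ours, spread each party's values evenly over the coordinates, the order $\varepsilon^{-2}\log d$ is optimal in this range.

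**Keywords:** Differential Privacy, Secure Multi-Party Computation, Distributed Noise Generation, Locally Decodable Codes

## 1 Introduction

Parties who analyze their data jointly can protect the computation with secure multi-party computation (MPC) and protect its result with differential privacy (DP). The two tools meet at the noise, which no coalition may know in full. Sampling it inside MPC is expensive. Das *et al.* [7] therefore let each of the $n$ parties draw one noise value for each of the $b$ model parameters. They analyze private training against an adversary who is handed the values of $t$ parties.

This design has two costs. The first is familiar: the total variance is $n/(n-t)$ times the variance that protects the data. The second is volume. To obtain $b$ coordinates of noise under threshold sharing, the parties secret-share $nb$ values.

The second cost cannot be removed by dividing up the coordinates. If each party covers a fixed $1/d$ fraction of them, some coordinate has at most $n/d$ contributors, and all of them can be corrupted once $d\ge n/t$. However, public linear maps can be applied to secret shares without interaction, so one shared value can serve many coordinates. A dimension count rules out only $d>n-t$.

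In this paper we ask: *if every party contributes $d$ times fewer noise values, how much accuracy is lost?*

### 1.1 Our Contributions

Write $h=n-t$. Throughout, the noise is a public real-linear function of independent, data-independent contributions. Error means mean squared error per coordinate.

- *Gaussian noise compresses almost for free.* With a fresh random public matrix, $d<h$ and $b$ large, a variance overhead arbitrarily close to $(n-d)/(h-d)$ suffices (Theorem 3.1). For a constant honest fraction, DP-SGD thus needs $O(1)$ shared noise values per coordinate in total, instead of $n$. The dependence on $d$ is optimal up to a factor of about two in $d$ (Proposition 3.4).
- *Pure DP compresses at logarithmic cost.* Suppose the honest fraction is constant and $2\le d\le n^c$ with $c<1/2$. For $L_1$-sensitivity one and suitable large $n$ and $b$, we obtain pure $\varepsilon$-DP with error $O(\varepsilon^{-2}\log d)$ (Theorem 4.1). Uncompressed Laplace shares have error $O(\varepsilon^{-2})$.
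- *A loss is necessary for pure DP.* For $\varepsilon\le1$, $t=\Omega(n)$ and $d=n^{\Omega(1)}$, every choice of matrices and noise distributions has error $\Omega(\varepsilon^{-2}\sqrt{\log d})$. For *balanced* schemes, which include ours, the bound is $\Omega(\varepsilon^{-2}\log d)$ (Theorem 5.1).

We do not close the gap between $\sqrt{\log d}$ and $\log d$ for unbalanced schemes.

### 1.2 Our Techniques

To hide a change in one coordinate, the honest parties must be able to explain it by changes in their own values. Gaussian noise is best served by spreading the explanation over everybody, and a random matrix does so. Pure DP also requires cheap explanations of *large* changes, which suggests that a few parties should be able to supply one on their own.

We therefore add a second noise component, supported on a locally decodable code. For every coordinate and every honest set, a constant number of groups of honest parties can move that coordinate and no other. This component has small variance and rare large jumps. Using it costs a fixed privacy loss of $O(\log d)$, plus a loss proportional to the shift. Gaussian noise of variance $O(\varepsilon^{-2}\log d)$ absorbs the fixed part.

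For the lower bounds, we show that the large entries of evenly spread, low-dimensional noise have little entropy. They can then be predicted from other coordinates, which pure DP forbids. In an unbalanced scheme, noise concentrated on other coordinates can obstruct the prediction. We handle this by revealing two kinds of information in turn, which forces a bounded martingale to oscillate more often than it can.

### 1.3 Related Work

Distributed noise generation goes back to Dwork *et al.* [12]. Additive schemes are known for Laplace [16], discrete Gaussian [7, 19] and Skellam [2] noise; see [15] for a comparison. All of these use one value per contributor per coordinate. Random committees reduce the number of contributors, but a committee of at most $t$ parties may be wholly corrupt, so they do not give pure DP. Secure sampling protocols [13, 20] use other resources, such as nonlinear secure operations or predistributed keys. Packed sharing [4] lowers the cost of sharing each value, and sparsification [5] changes the query. We know of no earlier study of the trade-off considered here.

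Extracting uniform field elements from partly corrupt sharings by a linear map is standard [6]. Over the reals, the corresponding matrices are erasure-robust frames [14, 17], studied for block erasures in [18]. Section 3 uses standard linear algebra from that area, and its contribution is the application to noise. Sections 4 and 5 concern properties that covariance matrices do not capture.

Our code adapts ideas from private information retrieval to characteristic zero. These are short queries with long answers [3], decoding from derivatives [11, 21, 26], and exponent vectors on a sphere [10]. Repairing approximate DP with a rare wide component also appears in [22]. The lower bounds use matching pursuit [23] and a greedy form of the pinning lemma [24, 25].

### 1.4 Organization

Section 2 defines the model. Section 3 treats Gaussian noise and private training. Section 4 gives the pure-DP scheme, and Section 5 proves the lower bounds. Section 6 concludes.

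## 2 Preliminaries

### 2.1 Notation

We write $e_1,\dots,e_b$ for the standard basis and $\|\cdot\|$ for the Euclidean norm. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. For an infinitely divisible law $\nu$ and real $\vartheta>0$, its convolution power is $\nu^{*\vartheta}$.

### 2.2 Noise Schemes and Threat Model

**Definition 2.1 (Noise scheme).** A scheme consists of public subspaces $\mathcal V_1,\dots,\mathcal V_n\subseteq\mathbb R^b$ and independent random vectors $X_j\in\mathcal V_j$ with finite second moments. Put $Z_H=\sum_{j\in H}X_j$ and $Z=Z_{[n]}$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$.

- The *error* is $V=\mathbb E\|Z\|^2/b$.
- The scheme is *$d$-compressed* if $\dim\mathcal V_j\le b/d$ for all $j$.
- It is *$d$-balanced* if $\|\Pi_je_i\|^2\le1/d$ for all $i,j$.

Party $j$ secret-shares the coefficients of $X_j$ in a public basis of $\mathcal V_j$. Shares of $Z$ are then computed locally and added to shares of the query. Since $\sum_i\|\Pi_je_i\|^2=\dim\mathcal V_j$, a $d$-balanced scheme is $d$-compressed. Integer-valued noise is allowed, but maps that exploit modular wrap-around are outside the model.

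As in [7], a static semi-honest adversary learns the contributions of $t$ parties and the noisy answer. After it subtracts what it knows, the remaining noise is $Z_H$, where $H$ is the honest set.

**Definition 2.2 (Pure privacy).** A scheme is *$\varepsilon$-private* if
$$\mathbb P[Z_H+v\in E]\le e^\varepsilon\,\mathbb P[Z_H\in E]$$
for all $H$ with $|H|\ge h$, all $v$ with $\|v\|_1\le1$, and all measurable $E$.

### 2.3 Probabilistic Tools

**Fact 2.3** ([8, Lemma 2.2]). Let $R$ be the squared length of the projection of a uniform unit vector in $\mathbb R^N$ onto a fixed $r$-dimensional subspace. For $0<\theta<1$,
$$\mathbb P[R<(1-\theta)r/N]\le e^{-\theta^2r/4},\qquad \mathbb P[R>2r/N]\le e^{-r/7}.$$

**Fact 2.4.** If $N$ nonnegative integer random variables have total mean at most $\mu$, their joint entropy is at most $\mu\ln(e(1+N/\mu))$.

This follows from subadditivity and concavity, because the geometric law maximizes entropy for a given mean.

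**Fact 2.5** (Dubins [9]). For $0<x<y$, a nonnegative martingale makes at least $r$ upcrossings of $[x,y]$ with probability at most $(x/y)^r$.

## 3 Compressed Gaussian Noise

Let $\kappa(y)=(n-y)/(h-y)$. Fix a positive integer $d<h$ dividing $b$, a noise level $\sigma$, and $\theta\in(0,1)$. Put $r=b/d$ and $N=nr$.

Draw a uniformly random public $b\times N$ matrix $U$ with orthonormal rows, and set
$$A=(A_1,\dots,A_n)=\sigma\sqrt{\kappa(d)/(1-\theta)}\;U .$$
Party $j$ shares $r$ standard Gaussians $\xi_j$, and $X_j=A_j\xi_j$. The error is exactly $\kappa(d)\sigma^2/(1-\theta)$. Let $\Sigma_H$ be the covariance of $Z_H$ given $U$.

### 3.1 Privacy Guarantee

**Theorem 3.1.** *For each fixed $v\in\mathbb R^b$ and each fixed $H$ of size $h$,*
$$\mathbb P_U\big[\sigma^2v^\top\Sigma_H^{-1}v>\|v\|^2\big]\le p_0:=\exp\!\Big(-\frac{\theta^2b(h-d)}{4d}\Big).$$

*Proof.* By rotation invariance take $v=e_b$. Let $U_H$ consist of the honest columns. The number $R=1/((U_HU_H^\top)^{-1})_{bb}$ is the squared distance of the last row of $U_H$ from the span of its other rows.

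Condition on the first $b-1$ rows of $U$, and call their span $\mathcal E$. The last row is a uniform unit vector in $\mathcal E^\perp$, which has dimension $N-b+1$. Moreover, $R$ is the squared length of its projection onto the vectors of $\mathcal E^\perp$ supported on honest columns. Almost surely these form a subspace of dimension $hr-b+1$. Since
$$\frac{hr-b+1}{N-b+1}\ge\frac1{\kappa(d)},$$
Fact 2.3 completes the proof. □

### 3.2 Private Training

Fix a batch sampling rule and a number $T$ of iterations. In each iteration, a *clipped Gaussian process* maps every record to a vector of norm at most $C$, by a rule that may depend on earlier outputs. It then releases the sum over the batch plus $\mathcal N(0,\sigma^2\mathbf I_b)$. Standard analyses of DP-SGD, such as [1], apply to all such processes.

**Corollary 3.2.** *Suppose all these processes are $(\varepsilon,\delta)$-DP. Run DP-SGD on at most $m$ records with the noise above, drawing a fresh $U$ in every iteration. The result is $(\varepsilon,\delta+(1+e^\varepsilon)Tmp_0)$-DP against an adversary who sees all matrices, all noisy gradients, and the samples of $t$ fixed parties.*

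*Proof.* Subtract the corrupt noise from each output and multiply by $\sigma\Sigma_H^{-1/2}$. The adversary can invert this transformation. The noise becomes $\mathcal N(0,\sigma^2\mathbf I_b)$, and a clipped gradient $g$ becomes $\sigma\Sigma_H^{-1/2}g$.

Modify the process by clipping these transformed gradients to norm $C$. For every value of the matrices and corrupt samples, the modified process is a clipped Gaussian process. Each fresh matrix is independent of the current model. By Theorem 3.1, the two processes can therefore be coupled to agree except with probability $Tmp_0$ on either dataset. □

For example, take $n=1000$, $t=500$ and $d=50$. Each party shares fifty times fewer values, while the overhead moves from $2$ to about $2.11$ as $b\to\infty$.

**Remark 3.3 (Fixed-point arithmetic).** Measure gradients in units of their last digit, so that they are integers, and suppose the rows of $A$ have norm $\rho\ge1$. Round $A$ and $\xi$ to $\widetilde A$ and $\widetilde\xi$ with $f$ fractional bits. Each coordinate of $A\xi$ changes by at most $\Delta=2N\rho2^{-f}$ in expectation. Its density modulo one is at most $2$. Markov's inequality therefore gives $\lfloor\widetilde A\widetilde\xi\rfloor=\lfloor A\xi\rfloor$ except with probability $5b\sqrt\Delta$. Corollary 3.2 thus holds for the integer noise $\lfloor\widetilde A\widetilde\xi\rfloor$, with $mp_0+5b\sqrt\Delta$ in place of $mp_0$. The price is a wider ring and one secure truncation per coordinate.

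### 3.3 Near-Optimality

Let $D_2$ denote Rényi divergence of order two. By a union bound, our scheme satisfies the next hypothesis with high probability when $b$ is large.

**Proposition 3.4.** *Let the positive integer $d\le h$ divide $b$. Suppose a $d$-compressed scheme has $D_2(Z_H+se_i\,\|\,Z_H)\le s^2/\sigma^2$ for all $i$, all real $s$, and all $H$ of size $h$. Then $V\ge\kappa\big(\frac{d-1}2\big)\sigma^2$.*

*Proof.* Cauchy–Schwarz, applied to the likelihood ratio, gives $s^2y_i^2\le(e^{s^2/\sigma^2}-1)\,y^\top\Sigma_Hy$ for every vector $y$. Letting $s\to0$ shows that $\Sigma_H$ is invertible and $(\Sigma_H^{-1})_{ii}\le\sigma^{-2}$. By Hadamard's inequality, $\det\Sigma_H\ge\sigma^{2b}$.

In a set $S$ of $k>h$ parties, some $j$ has $\operatorname{tr}(\Sigma_S^{-1}\Sigma_{\{j\}})\ge b/k$. That matrix has at most $b/d$ nonzero eigenvalues, all in $[0,1]$. By the AM–GM inequality, removing $j$ multiplies the determinant by at most $(1-d/k)^{b/d}$. Removing $t$ parties in turn gives
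$$V\ge(\det\Sigma_{[n]})^{1/b}\ge\sigma^2\prod_{k=h+1}^n\Big(1-\frac dk\Big)^{-1/d}=\sigma^2\prod_{y=0}^{d-1}\kappa(y)^{1/d}.$$
The claim follows because $\ln\kappa$ is convex. □

## 4 Compressed Noise for Pure Differential Privacy

**Theorem 4.1.** *For every $\beta\in(0,1]$ and $c\in(0,1/2)$ there are constants $K$ and $n_0$ with the following property. Let $n\ge n_0$, $h\ge\beta n$ and $\varepsilon>0$, and let $d$ be an integer with $2\le d\le n^c$. There is $b_0\le2n^2$ such that, for every multiple $b$ of $b_0$, some $d$-balanced $\varepsilon$-private scheme has error at most $K\varepsilon^{-2}\ln d$.*

We first construct the subspaces, then the scalar noise, and finally the scheme.

### 4.1 A Locally Decodable Family of Subspaces

Fix integers $u\ge2$, $q=u^2$ and $k\ge q$, and a positive multiple $m$ of $u$. Let $\mathcal A\subseteq\{1,\dots,u\}^m$ consist of the strings that use every symbol equally often. This is the largest of at most $(m+1)^u$ classes of strings with given symbol counts, so $|\mathcal A|\ge u^m/(m+1)^u$.

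Let $\omega$ be a primitive $k$-th root of unity. For $x\in\mathbb Z_k^m$ define
$$\mathcal W_x=\Big\{\big(\omega^{\langle x,a\rangle}P(a)\big)_{a\in\mathcal A}\;:\;P\in\mathbb C[z_1,\dots,z_m],\ \deg P<m\Big\}\subseteq\mathbb C^{\mathcal A}.$$

**Lemma 4.2.**

1. *The projection onto $\mathcal W_x$ has all diagonal entries at most $4^m/|\mathcal A|$.*
2. *For every $a\in\mathcal A$, every $x$, and every $S\subseteq\mathbb Z_k$ of size $q$, there are vectors $v_s\in\mathcal W_{x+sa}$, $s\in S$, such that*
$$\sum_{s\in S}v_s=e_a,\qquad \|v_s\|^2\le\Gamma:=u^m(2k)^{2qm}.$$

*Proof.* The space $\mathcal W_0$ has dimension at most $\binom{2m}m\le4^m$. It is invariant under permutations of the $m$ positions, which act transitively on $\mathcal A$. Its projection therefore has constant diagonal. Multiplying coordinates by unit complex numbers preserves that diagonal, which proves (1).

For (2), put $z_s=\omega^{-s}$ and $Q(z)=\prod_{s\in S}(z-z_s)^m$. For an integer $0\le\ell<qm$, the function $z^{\ell-1}/Q(z)$ is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Its residue at $0$ is $\mathbf 1[\ell=0]/Q(0)$. Hence
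$$\mathbf 1[\ell=0]=\sum_{s\in S}z_s^\ell P_s(\ell),\qquad z_s^\ell P_s(\ell):=-Q(0)\operatorname*{Res}_{z=z_s}\frac{z^{\ell-1}}{Q(z)}. \tag{1}$$
The pole at $z_s$ has order $m$, so $P_s$ is a polynomial in $\ell$ of degree less than $m$. Distinct $k$-th roots of unity are at least $4/k$ apart. Integrating over the circle of radius $1/k$ about $z_s$ therefore gives $|P_s(\ell)|\le(2k)^{qm}$ in this range of $\ell$.

All strings in $\mathcal A$ have the same norm, so
$$\ell(a'):=\|a\|^2-\langle a,a'\rangle=\tfrac12\|a-a'\|^2 .$$
This is an integer in $[0,qm)$. It is affine in $a'$ and vanishes only at $a'=a$. Set
$$v_s(a')=\omega^{\langle x,a'-a\rangle}\,z_s^{\ell(a')}P_s(\ell(a')).$$
This equals $\omega^{\langle x+sa,a'\rangle}$ times a polynomial in $a'$ of degree less than $m$, so $v_s\in\mathcal W_{x+sa}$. By (1), these vectors sum to $e_a$. □

### 4.2 The Scalar Noise

**Lemma 4.3.** *For $p\in(0,1]$ and $\gamma>0$ there is a symmetric, infinitely divisible law $\nu$ with variance at most $4p/\gamma^2$ and a positive density satisfying*
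$$f(z')\le e^{L+\gamma|z-z'|}f(z),\qquad L=\ln(3/p^2). \tag{2}$$

*Proof.* Take a Laplace variable of scale $p/\gamma$. Add a Poisson$(p)$ number of independent Laplace jumps of scale $1/\gamma$. Both summands are infinitely divisible, and the variance is $(2p^2+2p)/\gamma^2$.

Write $f=f_0+f_1$, where $f_0$ is the contribution of the event with no jump. The function $f_1$ is a convolution with a Laplace density of scale $1/\gamma$, so $f_1(z')\le e^{\gamma|z-z'|}f_1(z)$. The terms with one jump and no jump give
$$f_1(z)\ge\frac{pe^{-p}}{1+p}\cdot\frac\gamma2e^{-\gamma|z|},\qquad f_0(z)\le\frac{e^{-p}}p\cdot\frac\gamma2e^{-\gamma|z|}.$$
Thus $f_1\le f\le3f_1/p^2$, which implies (2). □

A common Gaussian term removes the additive loss $L$.

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_q$ be independent with a positive density satisfying (2) for $\gamma=\varepsilon/(4q)$. Let $g\sim\mathcal N(0,\sigma^2)$ be independent of them, where $\sigma^2=16(2qL+1)/\varepsilon^2$. Then the density $\pi$ of $\xi+g\mathbf 1\in\mathbb R^q$ satisfies $\pi(z+y\mathbf 1)\le e^{\varepsilon|y|}\pi(z)$ for all $z\in\mathbb R^q$ and $y\in\mathbb R$.*

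*Proof.* Fix $z$, and put $\alpha=\varepsilon/4$ and $F(g)=\prod_sf(z_s-g)$. By (2), $|\ln(F(g)/F(0))|\le qL+\alpha|g|$.

Let $\phi_\sigma$ be the density of $g$. Then $\pi(z+y\mathbf 1)=\int\phi_\sigma(g+y)F(g)\,dg$. Its logarithmic derivative at $y=0$ is $-\mathbb E_F[g]/\sigma^2$, where $\mathbb E_F$ refers to the density proportional to $\phi_\sigma F$. By Jensen's inequality,
$$\alpha\,\mathbb E_F|g|\le\ln\mathbb E_Fe^{\alpha|g|}\le2qL+\ln\frac{\mathbb Ee^{2\alpha|g|}}{\mathbb Ee^{-\alpha|g|}}\le2qL+\ln2+2\alpha^2\sigma^2+\alpha\sigma .$$
Since $\alpha^2\sigma^2=2qL+1$, the right side is at most $4\alpha^2\sigma^2$. The logarithmic derivative is therefore at most $4\alpha=\varepsilon$ in absolute value, for every $z$. □

### 4.3 The Scheme and Its Analysis

*Proof of Theorem 4.1.* Implied constants may depend on $\beta$ and $c$, and $n$ is taken sufficiently large.

*Parameters.* Since $c<1/2$, we can fix $u\ge8$ so that $k=\lceil4u^2/\beta\rceil$ satisfies $c\ln k<\ln(u/4)$. Let $m$ be the least positive multiple of $u$ with $(u/4)^m\ge2d(m+1)^u$. Then $m=O(\log d)$ and $4^m/|\mathcal A|\le1/(2d)$. Also $m\le(c+o(1))\ln n/\ln(u/4)$, so $J:=k^m\le n$.

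Assign each party a *type* $x\in\mathbb Z_k^m$, with at most $2n/J$ parties of each type.

Let $b_0$ be the least multiple of $16d|\mathcal A|$ that is at least $n^2$. Since $|\mathcal A|\le\sqrt J$, we have $b_0\le2n^2$. Independent copies handle multiples of $b_0$, so take $b=b_0$. Split $\mathbb R^b$ into blocks and identify each block with $\mathbb C^{\mathcal A}$.

Every $a\in\mathcal A$ has an entry equal to $1$. The lines $\{x+sa:s\in\mathbb Z_k\}$ therefore have $k$ points each and partition the types. For every $a$, every such line, and every set of $q$ points on it, fix the vectors $v_s$ of Lemma 4.2. Put $v_s$ and $\sqrt{-1}\,v_s$ in a list $\mathcal D_{x+sa}$. Each list has at most $2|\mathcal A|2^k$ entries.

Let $\nu$ and $\sigma$ be given by Lemmas 4.3 and 4.4 with
$$\gamma=\frac{\varepsilon}{4q},\qquad p=\frac{\beta}{8J2^k\Gamma},$$
and put $\vartheta=2J/(\beta n)$. Note that $L=O(m)=O(\log d)$.

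> **Algorithm 1: Contribution of a party $j$ of type $x$**
>
> 1. In each block, form $\sum_{v\in\mathcal D_x}\xi_vv$ with independent $\xi_v\sim\nu^{*\vartheta}$. Call the resulting vector $F_j$.
> 2. Draw the Gaussian contribution $G_j$ of Section 3, with compression $8d$, level $\sigma$ and $\theta=1/2$, for a matrix $U$ fixed below.
> 3. Secret-share the coefficients of $X_j=F_j+G_j$.

*Choice of $U$.* We have $8d\le h/2$. By Theorem 3.1, except with probability $2^nbe^{-b/16}$, the covariance $\Sigma_H$ of the honest Gaussian part satisfies
$$\sigma^2(\Sigma_H^{-1})_{ii}\le1\quad\text{for all $i$ and all $H$ of size $h$.} \tag{3}$$

Let $\mathcal W$ be the sum of the copies of $\mathcal W_x$ over the blocks, and let $\mathcal V_j$ be $\mathcal W$ plus the column space of $A_j$. Then $\mathcal V_j$ is the orthogonal sum of $\mathcal W$ and a uniformly random subspace of $\mathcal W^\perp$ of dimension $r=b/(8d)$. Also $\dim\mathcal W^\perp\ge b/2$. By Lemma 4.2 and Fact 2.3, except with probability $nbe^{-r/7}$,
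$$\|\Pi_je_i\|^2\le\frac1{2d}+\frac{4r}b=\frac1d\quad\text{for all }i,j.$$
Both failure probabilities tend to zero. Fix $U$ with both properties. The scheme is then $d$-balanced.

*Error.* The vectors $F_j$ contribute at most $n\vartheta\cdot(4p/\gamma^2)\cdot2^k\Gamma=\gamma^{-2}$ to the error. The Gaussian part contributes $2\kappa(8d)\sigma^2\le4\sigma^2/\beta$. The total is $O(\varepsilon^{-2}\log d)$.

*Privacy.* It suffices to treat $|H|=h$, since further honest parties only add independent noise. Call a type *good* if it has at least $\beta n/(2J)$ honest parties. The other types hold at most $\beta n/2$ honest parties in all, so at least $\beta J/4$ types are good. For a good type $x$, the honest coefficients of each $v\in\mathcal D_x$ sum to a variable with law $\nu^{*\vartheta'}$ for some $\vartheta'\ge1$. Such a variable has an independent summand with law $\nu$.

Fix a real coordinate $i$. Within its block, $e_i$ is $e_a$ or $\sqrt{-1}\,e_a$ for some $a$. Some line in direction $a$ contains at least $\beta k/4\ge q$ good types. The lists of $q$ of them contain vectors $v_1,\dots,v_q$ that sum to $e_i$.

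By (3), $\Sigma_H-\sigma^2e_ie_i^\top$ is positive semidefinite. So the honest Gaussian part has an independent summand $ge_i$ with $g\sim\mathcal N(0,\sigma^2)$. Altogether, $Z_H$ has the law of
$$\sum_{s=1}^q(\xi_s+g)v_s+Z',$$
where $\xi_s\sim\nu$ and $\xi_1,\dots,\xi_q,g,Z'$ are independent.

Adding $ye_i$ amounts to adding $y\mathbf 1$ to $\xi+g\mathbf 1$. By Lemma 4.4 and post-processing, it changes the probability of any event by a factor of at most $e^{\varepsilon|y|}$. Shifting one coordinate at a time gives the factor $e^{\varepsilon\|v\|_1}$ for a general shift $v$. □

**Remark 4.5.** Algorithm 1 reduces the number of values that are shared, not the number of local draws. It uses real arithmetic, and its constants are large.

## 5 Lower Bounds for Pure Differential Privacy

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $n\ge3$, $1\le d\le n$ and $0<\varepsilon\le1$. Suppose a $d$-compressed $\varepsilon$-private scheme has error $V$, and put $w=\max\{1,\varepsilon^2V\}$.*

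*(a) If $t\ge1$, then $\ln(td/n)\le Cw(w+\ln\ln n)$.*

*(b) If the scheme is $d$-balanced, then $\ln(d/\ln n)\le Cw$.*

For large $n$, part (a) gives $V=\Omega(\varepsilon^{-2}\sqrt{\log d})$ when $t=\Omega(n)$ and $\ln d\ge(\ln\ln n)^2$. Part (b) gives $V=\Omega(\varepsilon^{-2}\log d)$ when $d\ge\ln^2n$. The proof uses privacy only for the shifts $e_i$, so it also covers integer noise added to integer queries.

### 5.1 Overview of Proof Technique

For a coordinate $i$, we corrupt the few parties whose subspaces are concentrated on $i$. We then reweight the remaining noise so that it imitates a large shift of coordinate $i$. Privacy bounds the weight.

Under the reweighted law, the other coordinates of $Z$ look ordinary, and so suggest that $Z_i$ is small. The corrupt contributions also look ordinary, and so suggest that nothing cancels the large honest contribution. Each kind of evidence can be made to outweigh all earlier evidence by revealing enough of it. Alternating between them makes the posterior probability that $Z_i$ is large oscillate. The low dimension of the contributions leaves room for many alternations.

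Replace $X_j$ by $\varepsilon(X_j-\mathbb EX_j)$. Now the contributions are centered, $\sum_j\mathbb E\|X_j\|^2\le wb$, and a shift by $\varepsilon e_i$ changes probabilities by a factor of at most $e^\varepsilon$. Fix $\tau=1/80$.

### 5.2 Two Lemmas

**Lemma 5.2.** *Let $\eta\ge1/n$. One can write $X_j=\widehat X_j+R_j$, with both terms functions of $X_j$, so that:*

1. *$|R_{j,i}|\le\tau$ whenever $\|\Pi_je_i\|^2\le\eta$;*
2. *$\|R_j\|\le\|X_j\|$;*
3. *$M_0=(\widehat X_1,\dots,\widehat X_n)$ is discrete and $\mathsf H(M_0)=O(\eta wb\ln n)$.*

*Proof.* Start with $R=X_j$. While some $i$ has $\|\Pi_je_i\|^2\le\eta$ and $|R_i|>\tau$, take the least such $i$ and subtract $\operatorname{sign}(R_i)(\tau/\eta)\Pi_je_i$ from $R$.

Since $R\in\mathcal V_j$, we have $\langle R,\Pi_je_i\rangle=R_i$. Each step therefore lowers $\|R\|^2$ by at least $\tau^2/\eta$. Let $R_j$ be the final value, which satisfies (1) and (2).

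The expected number of steps over all parties is at most $\eta wb/\tau^2$. The variable $M_0$ is determined by the $2nb$ counts of steps with a given party, coordinate and sign. Fact 2.4 gives (3). □

**Lemma 5.3 (Pinning).** *Let $M$ and a finite family $(Y_i)_{i\in I}$ be discrete, with $\mathsf H(M)<\infty$ and $\mathsf H(Y_i)\le\chi$. For every $\zeta>0$ there is a deterministic set $A\subseteq I$ with $|A|\le\mathsf H(M)/\zeta$ such that*
$$\mathsf I(M;Y_i\mid Y_A)\le\zeta\ \text{ for all }i\in I,\qquad \mathsf H(M,Y_A)\le(1+\chi/\zeta)\,\mathsf H(M).$$

*Proof.* Start with $A$ empty, and keep adding an index that violates the first inequality. Each addition increases $\mathsf I(M;Y_A)$ by more than $\zeta$, and this quantity never exceeds $\mathsf H(M)$. The second inequality follows by subadditivity. □

### 5.3 Proof of Theorem 5.1

Put $\eta=6n/(td)$ for part (a) and $\eta=1/d$ for part (b). Apply Lemma 5.2, and let
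$$\Psi_i=\{j:\|\Pi_je_i\|^2>\eta\}.$$
In part (a), $\sum_i|\Psi_i|\le nb/(d\eta)=tb/6$. In part (b), every $\Psi_i$ is empty. By Markov's inequality, there is a set $I$ of at least $b/2$ coordinates on which
$$|\Psi_i|\le t,\qquad \sum_j\mathbb EX_{j,i}^2\le6w,\qquad \sum_j\mathbb ER_{j,i}^2\le6w .$$
Let $C_0\ge14400$ be a large absolute constant. Choose an integer multiple $\lambda$ of $\varepsilon$ in $[C_0w,C_0w+1]$. Below, $O(1/C_0)$ hides an absolute constant that does not depend on $C_0$.

*Step 1: Decomposing a coordinate.* For $i\in I$ define
$$B_i=\mathbf 1[Z_i\ge\lambda/2],\qquad Y_i=\big(\lfloor|X_{j,i}|/\tau\rfloor\big)_{j\in\Psi_i},\qquad S_i=\tau\|Y_i\|_1 .$$
Since $\tau\lfloor|x|/\tau\rfloor\le x^2/\tau$, we have $\mathbb ES_i\le6w/\tau$. By Fact 2.4, both $\mathsf H(B_i)$ and $\mathsf H(Y_i)$ are at most some $\chi$ with $1\le\chi=O(w\ln n)$.

Give each party a *remainder* at $i$. For $j\notin\Psi_i$ it is $R_{j,i}$. For $j\in\Psi_i$ it is what is left of $X_{j,i}$ after removing its rounding toward zero to a multiple of $\tau$. The remainders are independent, are bounded by $\tau$, and have total variance at most $12w$. Let their sum be $\mu_i+L_i$, with $\mu_i$ constant and $\mathbb EL_i=0$.

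The variable $G_i=\mu_i+\sum_{j\notin\Psi_i}\widehat X_{j,i}$ is a function of $M_0$, and $|Z_i-G_i|\le S_i+|L_i|$. Put
$$E_i=\{S_i\ge\lambda/10\},\qquad F_i=\{|L_i|\ge\lambda/10\}.$$
Then
$$|Z_i-G_i|<\lambda/5\quad\text{outside }E_i\cup F_i. \tag{4}$$
The inequalities of Markov, Chebyshev and Bernstein give, respectively,
$$\mathbb P[E_i]=O(1/C_0),\qquad \mathbb P[|Z_i|\ge\lambda/10]=O(1/C_0),\qquad \mathbb P[F_i]\le2e^{-3\lambda}. \tag{5}$$
For the last bound, the Bernstein exponent is $(\lambda^2/200)/(12w+\tau\lambda/15)\ge3\lambda$.

*Step 2: Alternating revelations.* Let $\zeta=e^{-4\lambda}$. For $k=1,2,\dots$ apply Lemma 5.3 twice:

- Apply it to $M_{k-1}$ and $(B_i)_{i\in I}$ to obtain $A_k$, and set $M_k'=(M_{k-1},B_{A_k})$.
- Apply it to $M_k'$ and $(Y_i)_{i\in I}$ to obtain $A_k'$, and set $M_k=(M_k',Y_{A_k'})$.

With $K=1+\chi/\zeta$, each application multiplies the entropy by at most $K$. For every $r\ge1$ we therefore have
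$$|A_1|\le e^{4\lambda}\mathsf H(M_0),\qquad |A_1\cup\dots\cup A_r|\le K^{2r}\mathsf H(M_0). \tag{6}$$

Take $r=2\lceil\lambda\rceil$ for part (a) and $r=1$ for part (b). We claim that $A_1,\dots,A_r$ cover $I$. Suppose not, and fix an uncovered $i\in I$.

*Step 3: Changing the measure.* Let $H=[n]\setminus\Psi_i$, so that $|H|\ge h$. By privacy, the law of $Z_H+\lambda e_i$ has a density $\rho\le e^\lambda$ with respect to the law of $Z_H$. Define $d\mathbb Q=\rho(Z_H)\,d\mathbb P$. This measure has three properties:

- $\mathbb Q\le e^\lambda\mathbb P$.
- The contributions $(X_j)_{j\in\Psi_i}$ have the same law under $\mathbb Q$ as under $\mathbb P$.
- The law of $Z$ under $\mathbb Q$ is the law of $Z+\lambda e_i$ under $\mathbb P$.

All conditional probabilities below are computed under $\mathbb P$ and then averaged under $\mathbb Q$.

*Step 4: The posterior is low at $M_k'$.* Let $k\le r$. By Lemma 5.3 and Pinsker's inequality,
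$$\mathbb E_{\mathbb Q}\big|\mathbb P[B_i=1\mid M_k']-\mathbb P[B_i=1\mid B_{A_k}]\big|\le e^\lambda\sqrt\zeta=e^{-\lambda}.$$
Since $i\notin A_k$, the variable $B_{A_k}$ has the same law under both measures. Hence
$$\mathbb E_{\mathbb Q}\,\mathbb P[B_i=1\mid M_k']\le\mathbb P[B_i=1]+e^{-\lambda}=O(1/C_0). \tag{7}$$

*Step 5: The posterior is high at $M_k$.* By (5) and Step 3, each of the events $E_i$, $F_i$ and $\{Z_i<0.9\lambda\}$ has $\mathbb Q$-probability $O(1/C_0)$. By (4), so does $\{G_i<0.7\lambda\}$.

When $G_i\ge0.7\lambda$, (4) shows that $B_i=0$ implies $E_i\cup F_i$. Also $\mathbb E_{\mathbb Q}\,\mathbb P[F_i\mid M]\le e^\lambda\mathbb P[F_i]\le2e^{-2\lambda}$ for any $M$. Thus every $M$ that determines $M_0$ satisfies
$$\mathbb E_{\mathbb Q}\,\mathbb P[B_i=0\mid M]\le O(1/C_0)+\mathbb E_{\mathbb Q}\,\mathbb P[E_i\mid M]. \tag{8}$$

In part (b), $E_i$ is empty. Then (7) and (8) with $M=M_1'$ contradict each other for large $C_0$, which proves the claim in that case.

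In part (a), take $M=M_k$. The event $E_i$ is determined by $Y_i$. As in Step 4, replacing $\mathbb P[E_i\mid M_k]$ by $\mathbb P[E_i\mid Y_{A_k'}]$ changes the $\mathbb Q$-expectation by at most $e^{-\lambda}$.

Every entry of $Y_{A_k'}$ is a function of a single party's contribution. The contributions are independent, and $E_i$ depends only on those in $\Psi_i$. Hence $\mathbb P[E_i\mid Y_{A_k'}]$ is a function of $(X_j)_{j\in\Psi_i}$, and its $\mathbb Q$-expectation equals $\mathbb P[E_i]$. We conclude that
$$\mathbb E_{\mathbb Q}\,\mathbb P[B_i=0\mid M_k]=O(1/C_0). \tag{9}$$

*Step 6: Too many upcrossings.* Choose $C_0$ so that (7) and (9) are at most $1/100$. By Markov's inequality, for each $k\le r$ the event
$$\mathbb P[B_i=1\mid M_k']\le\tfrac18\quad\text{and}\quad\mathbb P[B_i=1\mid M_k]\ge\tfrac12$$
has $\mathbb Q$-probability at least $0.9$. With $\mathbb Q$-probability at least $0.8$, it holds for at least $r/2$ values of $k$.

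Along $M_1',M_1,M_2',M_2,\dots$ these conditional probabilities form a nonnegative $\mathbb P$-martingale. By Fact 2.5, it makes $r/2$ upcrossings of $[1/8,1/2]$ with $\mathbb P$-probability at most $2^{-r}$. Hence $0.8\le e^\lambda2^{-r}\le(e/4)^\lambda$, which is false. This proves the claim in part (a).

*Step 7: Counting.* The claim, (6) and Lemma 5.2 give
$$\tfrac12\le K^{2r}\cdot O(\eta w\ln n)\ \text{ in part (a)},\qquad \tfrac12\le e^{4\lambda}\cdot O(\eta w\ln n)\ \text{ in part (b)}.$$
Here $\lambda=O(w)$, $r=O(w)$ and $\ln K=O(w+\ln\ln n)$. Taking logarithms proves both parts. □

## 6 Conclusion

When many parties are honest, they need not each share a noise value for every coordinate. With a constant honest fraction, Gaussian noise for private training can be generated from a constant total number of values per coordinate, at a small cost in variance. Pure DP with $L_1$-sensitivity also allows polynomial compression. Against a constant fraction of corruptions, however, its error must then grow, and among balanced schemes the growth is logarithmic in the range of our theorems.

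Three questions remain open:

- Does the $\log d$ lower bound hold without balance?
- Is logarithmic error possible for $d\ge\sqrt n$?
- Does the pure scheme have a finite-precision version with practical constants?
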